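# Orchestration of Rate-Oblivious Matching Experts: Two Experts Attain the Optimal Worst-Case Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert orchestration learns which of $K$ fixed heuristics to follow in each state of a stochastic matching system. Its regret bounds compare the learner with the best state-dependent mixture of the experts, and do not say how good that mixture is. We determine its exact worst-case ratio to the optimal online policy. Our experts are stationary and may use the graph, the rewards and the whole state, but not the rates. Matches involve the item that has just arrived or relocated, and there are no costs. The worst case is over graphs, rates and discount factors.

For every compact set of positive rewards and every queue capacity, the ratio is the same for all $K\ge2$. It is attained by the two experts "take the largest payoff" and "wait". It equals $1/2$ for unit rewards, and $1/(2+\log_2W)$ for rewards in $[1,W]$ when $W$ is a power of two. A single expert guarantees at most $1/W$. The impossibility result holds for arbitrary randomized experts and for an orchestrator who knows the rates. It uses a very large bipartite graph, depending on $K$, and a discount factor close to one.

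## 1. Introduction

Dynamic matching systems, such as organ exchanges, are often run by simple rules: serve the longest queue, or take the most valuable match. These rules are easy to explain and need no estimate of arrival or departure rates. Each of them can perform poorly at some rates.

Mignacco, Jonckheere and Stoltz (2025) propose to keep a library $\Pi$ of such rules and to learn which one to follow in each state. Building on Jonckheere et al. (2025), they bound the regret against the best state-dependent mixture $q^\star\Pi$. Their bound grows only as $\sqrt{\ln K}$ with the number of experts, so large libraries are cheap in terms of regret.

Better critics and better weight updates can bring the learner closer to $V_{q^\star\Pi}$, but never above it. The limit of the approach is therefore the gap between $V_{q^\star\Pi}$ and the optimal value $V^\star$. One might expect this gap to shrink as well-chosen experts are added. We show that, in the worst case, it stops shrinking at the second expert.

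### Contributions

**An exact guarantee.** For each reward set $\mathcal W$ we identify a constant $\rho(\mathcal W)$ with the following properties.

- Two rate-oblivious experts have a mixture worth at least $\rho(\mathcal W)V^\star$, on every graph and at all rates (Theorem 1).
- For every $K$, there is a graph on which no $K$ stationary rate-oblivious experts guarantee noticeably more, once the discount factor is close to one (Theorem 2).
- The constant has a closed form for intervals and for well-separated reward levels (Corollary 1).

**A lower-bound method for arbitrary experts.** An expert may read all the queues, and the orchestrator influences them. The orchestrator could therefore use the queues to tell the experts what the rates are. We close this channel and reduce arbitrary experts to rules that choose by rank. We then build a market in which a bounded number of such rules cannot be steered to the right partners.

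**Organization of the paper.** Section 2 describes the model and Section 3 states the guarantees. Section 4 derives the impossibility result from two lemmas. The remaining proofs are in the appendices.

## 2. Orchestration of matching experts: setting and objectives

We use the queueing model of Mignacco et al. (2025). There are $I$ item classes, each with a queue of capacity $L\ge1$. Each edge $ij$ of a compatibility graph $G$ carries a reward $g_{ij}\in\mathcal W$, where $\mathcal W\subset(0,\infty)$ is nonempty and compact.

A *regime* specifies the dynamics through nonnegative rates. Items of class $i$ arrive at rate $\lambda_i$. Each waiting item of class $i$ departs at rate $\mu_i$, and relocates to a designated class at rate $\nu_i$. Time is uniformized at rate $\Lambda=\sum_i(\lambda_i+L\mu_i+L\nu_i)$. The state consists of the queue lengths $\varrho$ and the current event.

An item that has just arrived or relocated is either matched with a compatible waiting item or put in its queue. It is lost if that queue is full. All four experts of Mignacco et al. act in this way. We do not consider matches between two waiting items, and we set departure and relocation costs to zero.

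We write $V_\pi$ for the expected $\gamma$-discounted reward of a policy $\pi$, starting with an arrival to the empty system, and $V^\star=\max_\pi V_\pi$. Only regimes with $V^\star>0$ are considered.

A *library* $\Pi=\{\pi_1,\dots,\pi_K\}$ consists of stationary, possibly randomized, policies. State-dependent weights $q$ define the mixture $q\Pi(\cdot\mid s)=\sum_kq(k\mid s)\pi_k(\cdot\mid s)$. The best weights $q^\star$ form an optimal policy of the MDP whose actions are the experts. The experts are *rate-oblivious* in the sense of the following order of choices.

> **Choosing a library**
>
> 1. The graph $G$, its rewards and the discount factor $\gamma$ are announced.
> 2. The designer chooses $K$ experts.
> 3. The regime is chosen.
> 4. The orchestrator, who knows the regime, plays $q^\star\Pi$.
>
> **Objective:** determine, for fixed $L$,
> $$\rho_K(\mathcal W)=\inf_{G,\gamma}\ \sup_{\Pi}\ \inf_{\text{regime}}\ \frac{V_{q^\star\Pi}}{V^\star}.$$

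## 3. Optimal Guarantees

Call *profile* a nonincreasing function $w:[0,1]\to\mathcal W$ taking finitely many values. Define

$$
\Delta(w)=\max_{0\le u\le1/2}\int_u^{2u}w,
\qquad
\rho(\mathcal W)=\inf_{w\ \text{profile}}\ \frac{\Delta(w)}{\int_0^1w}.
$$

A profile lists the matches of an optimal policy by decreasing reward. The integral over $[u,2u]$ is what remains if one aims at the best fraction $2u$ of these matches and obtains only the worse half of them.

### 3.1 What Two Experts Achieve

Let $\pi_{\max}$ take an available match of largest reward, with ties broken arbitrarily. Let $\pi_{\rm wait}$ never match. They are the experts $\pi_2$ and $\pi_3$ of Mignacco et al., the latter with an empty set of allowed classes.

**Theorem 1 (two experts).** *Let $\Pi=\{\pi_{\max},\pi_{\rm wait}\}$. For every graph with rewards in $\mathcal W$, every $L$, every $\gamma\in(0,1)$ and every regime,*
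$$V_{q^\star\Pi}\ge\rho(\mathcal W)\,V^\star.$$

The proof is in Appendix A.

### 3.2 Larger Libraries Do Not Improve the Guarantee

**Theorem 2 (any number of experts).** *Fix $\mathcal W$, $K$, $L$ and $\varepsilon>0$. There exist a bipartite graph with rewards in $\mathcal W$ and a number $\gamma_0<1$ with the following property. For every $\gamma\in[\gamma_0,1)$ and every library of $K$ stationary experts, there is a regime in which*
$$V_{q^\star\Pi}\le\bigl(\rho(\mathcal W)+\varepsilon\bigr)V^\star.$$
*The two sides of the graph are donors and recipients. Rewards depend only on the recipient's class, and the regime has no relocations.*

Theorems 1 and 2 together give
$$\rho_K(\mathcal W)=\rho(\mathcal W)\qquad\text{for all }K\ge2\text{ and }L\ge1.$$

**Remark 1.** The graph must depend on $K$. If its maximum degree is less than $K$, one expert per neighbor and one waiting expert reproduce every policy. Our graph has Ramsey-type size. Our regimes use widely separated time scales and give some classes arrival rate zero. Theorem 2 makes no claim about a particular small network.

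The second expert does matter, as shown in Appendix D.

**Proposition 1 (one expert).** *For every $L$, we have $\rho_1(\mathcal W)\le\min\mathcal W/\max\mathcal W$.*

### 3.3 Closed Forms and Consequences for Learning

**Corollary 1.** *Let $K\ge2$.*

1. *If $W\ge1$ and $j=\lceil\log_2W\rceil$, then*
$$\rho_K([1,W])=\frac1{j+2^{1-j}W}.$$
*When $W$ is a power of two, this equals $1/(2+\log_2W)$. In particular, unit rewards give $1/2$.*
2. *Let $\mathcal W=\{g_1<\dots<g_k\}$, $g_0=0$ and $\Gamma=\sum_{i=1}^k(1-g_{i-1}/g_i)$. Then $\rho_K(\mathcal W)\ge1/(2\Gamma)$, with equality if $g_{i+1}\ge2g_i$ for all $i<k$.*

The proof is in Appendix A. The two organ-exchange experiments of Mignacco et al. use the rewards $\{50,200,1000\}$ and $\{100,500,1000\}$. For these sets, the worst case over graphs is $10/51$ and $5/23$, respectively.

Suppose that $\mathcal W\subset(0,1]$ and that the assumptions of Theorem 1 of Mignacco et al. hold, with advantage bias $\epsilon$ and adversarial regret $B_{T,K}$. Combining that theorem with ours gives, for $\Pi=\{\pi_{\max},\pi_{\rm wait}\}$,

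$$
\frac1T\sum_{t=1}^T\mathbb E\bigl[V_{q_t\Pi}\bigr]\ \ge\ \rho(\mathcal W)V^\star-\frac{\epsilon}{1-\gamma}-\frac{B_{T,2}}{(1-\gamma)^2T}.
$$

By Theorem 2, the factor $\rho(\mathcal W)$ cannot be increased uniformly over graphs and discount factors. This holds for any fixed number of rate-oblivious experts, any weight update and any critic.

**Related Work and Comparison.** The closest result we know is due to Dürr, Konrad and Renault (2016), in adversarial online matching. They use the Erdős–Szekeres theorem to show that the best of $c\log\log n$ fixed rankings, for a small constant $c$, does not beat the ratio $1/2$. There, one ranking is used for the whole run and rewards are equal. Theorem 2 allows arbitrary stationary experts, a new choice of expert at every step, and any reward set. The two models differ, and our graphs are much larger. Dürr et al. also show that a constant number of advice bits per arrival gives the ratio $1-\varepsilon$ to an algorithm with memory. An orchestrator supplies $\log_2K$ bits per arrival, but to experts whose only memory is the queues.

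For dynamic matching with abandonment, constant-factor guarantees are known for policies designed from the rates (Aouad and Sarıtaç, 2022; Arnosti et al., 2026). Longest-queue policies are asymptotically optimal at high volume (He et al., 2026). The Orch2Act study (2026) bounds the gain of orchestration over a fixed controller on specific benchmarks. We know of no earlier determination of the worst-case gap between an orchestrated library and the optimum.

Several ingredients are borrowed. The constant $\Gamma$ is that of Ball and Queyranne (2009) for online booking. Nested compatibilities and the factor $1/2$ for greedy matching are classical; see Karp et al. (1990). Using Ramsey's theorem to make an algorithm order-invariant follows Moran et al. (1985) and Naor and Stockmeyer (1995). The second-moment bound in Appendix C.4 is the energy inequality for increasing processes (Garsia, 1973).

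## 4. Ordinal Policies and a Hard Market

A *donor market* is a continuous-time system with ordered donor classes $1,\dots,n$. Each class has capacity $L$ and positive arrival and departure rates. Recipients of finitely many types $(g,C)$, with $C\subset[n]$, arrive as independent Poisson processes. A recipient is either matched at once with a waiting donor from a class in $C$, for reward $g$, or lost.

The empty state is reachable from every state. Each stationary policy therefore has a unique stationary law and a well-defined *gain*, its reward per unit time. Let $J^\star$ be the largest gain. A state is *clean* if every queue has length at most one.

**Definition 1.** A stationary policy is *$\kappa$-ordinal* if there are numbers $\psi(g,p,r)\ge0$, with $\sum_{r=1}^p\psi(g,p,r)\le\kappa$ for all $g$ and $p$, such that the following holds in every clean state. If a recipient $(g,C)$ finds exactly $p$ nonempty classes in $C$, it is matched with the $r$-th smallest of them with probability at most $\psi(g,p,r)$.

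Only an upper bound is imposed, so the policy itself may depend on the whole state and on the rates. Let $J_\kappa$ be the supremum of the gains of $\kappa$-ordinal policies.

**Lemma 1 (reduction to ordinal policies).** *Fix a donor market with $J^\star>0$, an integer $K$ and $\varepsilon>0$. There exist a bipartite graph and $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$ and every library of $K$ experts, some regime without relocations satisfies*
$$V_{q^\star\Pi}\le\bigl(J_{K+1}/J^\star+\varepsilon\bigr)V^\star.$$
*The graph uses only rewards of the market, and they depend only on the recipient's class.*

**Lemma 2 (hard market).** *Fix integers $\kappa,L\ge1$ and $m\ge2$, and rewards $w_1\ge\dots\ge w_m>0$. There is a donor market with these rewards such that*
$$
J^\star\ge m\sum_{\ell=1}^mw_\ell-mw_1,
\qquad
J_\kappa\le m\max_{j\in[m]}\sum_{\ell=j+1}^{\min(2j,m)}w_\ell+5m^{3/2}w_1.
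$$

The lemmas are proved in Appendices B and C.

In the hard market, donors sit on a tree. Valuable recipients can use only shallow donors, while less valuable recipients can also use deeper ones. The optimal policy sends every group of recipients to the deepest levels it can use. An ordinal policy cannot do so: the deep partners of a recipient occupy a short random interval of ranks, hidden among its shallow partners. A less valuable group therefore gets past a pool of donors only when the pool is too depleted to serve the more valuable groups.

**Proof of Theorem 2.** Choose a profile $w$ with $\Delta(w)/\int_0^1w<\rho(\mathcal W)+\varepsilon/2$. Apply Lemma 2 with $\kappa=K+1$ and $w_\ell=w(\ell/m)$. Since $w$ is nonincreasing,
$$
\frac1m\sum_{\ell=j+1}^{\min(2j,m)}w_\ell\le\int_{j/m}^{\min(2j/m,1)}w\le\Delta(w).
$$
Moreover, $m^{-1}\sum_\ell w_\ell\to\int_0^1w$ as $m\to\infty$. Hence $J_{K+1}/J^\star<\rho(\mathcal W)+\varepsilon/2$ for large $m$. Apply Lemma 1 with $\varepsilon/2$. ∎

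## 5. Conclusion and Future Research

We have determined the best worst-case guarantee available from a fixed number of rate-oblivious experts in on-arrival stochastic matching. For rewards in $[1,W]$, the second expert raises it from at most $1/W$ to about $1/\log_2W$. Further experts leave it unchanged. A better guarantee requires structure in the graph or the regime, or experts that use rates or memory.

We do not know the smallest graph that defeats $K$ experts, or the exact ratio for a discount factor fixed away from one. Both are natural next questions.

---

# Supplementary material

- Appendix A proves Theorem 1 and Corollary 1.
- Appendix B proves Lemma 1.
- Appendix C proves Lemma 2.
- Appendix D proves Proposition 1.

## Appendix A. Proofs of Theorem 1 and Corollary 1

### A.1 Proof of Theorem 1

**Coupling.** We run a virtual system $\varrho^\star$ under an optimal stationary policy, next to the real system $\varrho$. Both start with the same arrival. Each later step selects one of the following events:

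- an arrival of class $i$, with probability $\lambda_i/\Lambda$;
- a departure from slot $(i,k)$, for $k\in[L]$, with probability $\mu_i/\Lambda$;
- a relocation from slot $(i,k)$, for $k\in[L]$, with probability $\nu_i/\Lambda$.

An event at slot $(i,k)$ takes effect in a system if and only if its queue $i$ has length at least $k$. Each system then has the correct transition kernel given the joint past.

Let $z(g)$ be the expected discounted number of virtual matches of reward $g$, and let $z=\sum_gz(g)$. Let $w$ be the profile equal to $g$ on an interval of length $z(g)/z$. Then $V^\star=z\int_0^1w$.

Fix $u\le1/2$. *Flag* each virtual match of reward $g$ independently, with probability equal to the fraction of the interval of $g$ that lies in $[0,2u]$. A flagged match is a *success* if the real system has a new item in that step and $\pi_{\max}$ would earn at least $g$ with it. Otherwise it is a *failure*. The real system follows $\pi_{\max}$ at successes and $\pi_{\rm wait}$ at all other steps.

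**Counting successes.** Let $D=\sum_i(\varrho_i^\star-\varrho_i)_+$. We claim that the increment of $D$ in any step is at most $\mathbf 1\{\text{success}\}-\mathbf 1\{\text{failure}\}$.

Consider first the removal caused by a slot event. It lowers $D$ by one if it takes effect only in the virtual system, and leaves $D$ unchanged otherwise. Now consider the new item, if there is one.

- *It exists only in the real system.* It is queued or lost, and $D$ does not increase.
- *It exists only in the virtual system.* Then $D$ has just decreased by one. Queueing the item adds at most one, and matching it adds nothing. This covers a possible failure.
- *It exists in both systems and is not part of a flagged match.* Either both systems queue it, subject to the same capacity, or only the virtual system matches it. In both cases $D$ does not increase.
- *It exists in both systems and there is a success.* The real match raises $D$ by at most one, and the virtual match does not raise it.
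- *It exists in both systems and there is a failure.* Let $j$ be the class of the virtual partner. Then $\varrho_j=0<\varrho^\star_j$, so the virtual match lowers $D$ by one. Queueing the real item does not raise it.

This proves the claim. Since $D$ starts at zero and is nonnegative, successes are at least as numerous as failures at all times. Summation by parts gives the same inequality for discounted counts.

**Conclusion.** The expected discounted number of flagged matches is $2uz$, so that of successes is at least $uz$. Each success earns at least its virtual reward. The least valuable mass $uz$ of flagged matches is worth $z\int_u^{2u}w$, so the real system earns at least this amount.

The real system chooses between the two experts without anticipation. By the Bellman inequality for the MDP whose actions are the experts, it earns at most $V_{q^\star\Pi}$. Maximizing over $u$ gives
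$$V_{q^\star\Pi}\ge z\Delta(w)\ge\rho(\mathcal W)V^\star.\qquad∎$$

### A.2 Proof of Corollary 1

By Theorems 1 and 2, it suffices to compute $\rho$.

**Part 1.** Every profile with values in $[1,W]$ has $\Delta(w)\ge1/2$. Splitting $[0,1]$ dyadically gives
$$\int_0^1w\le j\Delta(w)+2^{-j}W\le\bigl(j+2^{1-j}W\bigr)\Delta(w).$$
Conversely, let $\bar w=2^i$ on $(2^{-i-1},2^{-i}]$ for $i\ge0$. Since $\bar w(u)=2\bar w(2u)$, we have $\int_u^{2u}\bar w=1/2$ for all $u\in(0,1/2]$. The profile $w=\min(W,\bar w)$ therefore has $\Delta(w)=1/2$ and $\int_0^1w=j/2+2^{-j}W$.

**Part 2.** Let $u_i$ be the length of $\{w\ge g_i\}$. Then $\Delta(w)\ge g_iu_i/2$, so
$$\int_0^1w=\sum_i(g_i-g_{i-1})u_i\le2\Gamma\Delta(w).$$
Now assume $g_{i+1}\ge2g_i$. Take $u_i=g_1/g_i$ for $i\le k$, and $u_{k+1}=0$. This profile has integral $\Gamma g_1$. Suppose $2u\in(u_{i+1},u_i]$. If $u\ge u_{i+1}$, then $\int_u^{2u}w=ug_i\le g_1/2$. Otherwise $u>u_{i+1}/2\ge u_{i+2}$, and
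$$\int_u^{2u}w=g_{i+1}(u_{i+1}-u)+g_i(2u-u_{i+1})\le g_{i+1}u_{i+1}/2=g_1/2.$$
Hence $\Delta(w)\le g_1/2$. ∎

## Appendix B. Proof of Lemma 1

**Preparation.** We use Ramsey's theorem: for all $k,t,c$, if $N$ is large enough, every $c$-coloring of the $k$-subsets of $[N]$ admits a $t$-set whose $k$-subsets all have the same color.

Let the market have $n$ donor classes and reward set $\mathcal W_0$, and put $\eta=1/(3n)$. We will choose integers $b$, $N'$ and $N$, in this order, independently of the library.

The graph has donor classes $[N]$. It has one recipient class $(g,S)$ for each $g\in\mathcal W_0$ and each $b$-subset $S\subset[N]$. This class is compatible with the donor classes in $S$, with reward $g$.

Fix a library. Suppose that a recipient $(g,S)$ arrives when the donor queues are $y\in\{0,\dots,L\}^N$ and no recipient is waiting. Let $F_{g,S,i}(y)$ be the sum, over the $K$ experts, of the probability of matching it with the $i$-th smallest class of $S$. Then $\sum_iF_{g,S,i}\le K$, and any mixture makes this match with probability at most $F_{g,S,i}(y)$.

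Let $\zeta$ be the Poisson law of mean one conditioned on $\{0,\dots,L\}$, and let $\zeta_{\min}>0$ be its smallest mass. Let $Y$ have $N$ independent coordinates of law $\zeta$.

### B.1 Making the experts ordinal

**Step 1: removing the names of the classes.** For $P\subset[b]$, define
$$f_S(g,P,i)=\mathbb E\bigl[F_{g,S,i}(Y)\mid Y_S=\mathbf 1_P\bigr],$$
where the coordinates of $Y_S$ are listed in increasing order. Color $S$ by the table $\lfloor f_S/\eta\rfloor$. The number of colors does not depend on $N$. For $N$ large, there is thus a set $U$ of size $N'$ whose $b$-subsets all have the same color. Let $f$ be the table $f_S$ of one of them. Then $|f_S-f|\le\eta$ for all $b$-sets $S\subset U$, and $\sum_if(g,P,i)\le K$.

**Step 2: removing the dependence on other queues.** We find $A\subset U$ of size $2b$ such that, for all $b$-sets $S\subset A$, all $g,i$ and all $y\in\{0,1\}^A$,
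$$
\Bigl|\mathbb E[F_{g,S,i}(Y)\mid Y_A=y]-\mathbb E[F_{g,S,i}(Y)\mid Y_S=y_S]\Bigr|\le\eta.\tag{B.1}
$$

Fix $S,g,i,y_S$, write $F=F_{g,S,i}(Y)$, and condition on $Y_S=y_S$. For a $b$-set $D\subset U\setminus S$, put $F_D=\mathbb E[F\mid Y_D]-\mathbb E[F]$. Call $D$ *bad* if $|F_D|>\eta$ for some value of $Y_D$. In that case $\mathbb E[F_D^2]\ge\eta^2\zeta_{\min}^b$.

For disjoint sets $D$, the variables $F_D$ are projections of $F$ onto orthogonal subspaces. Bessel's inequality gives $\sum_D\mathbb E[F_D^2]\le K^2$. So a disjoint family contains at most $K^2\eta^{-2}\zeta_{\min}^{-b}$ bad sets. Applying this to a uniformly random family of $\lfloor N'/b\rfloor-1$ disjoint $b$-sets shows that a uniform $D$ is bad with probability at most
$$\frac{K^2\eta^{-2}\zeta_{\min}^{-b}}{\lfloor N'/b\rfloor-1}.$$

Now choose $A$ uniformly. There are $\binom{2b}{b}|\mathcal W_0|\,b\,2^b$ choices of $(S,g,i,y_S)$ with $S\subset A$. For $N'$ large, the expected number of choices for which $A\setminus S$ is bad is less than one. Hence some $A$ satisfies (B.1).

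**Step 3: removing the positions of the nonempty queues.** For $P\subset[b]$ of size at most $n$, let $P_r$ be its $r$-th smallest element. Color $P$ by the table $(\lfloor f(g,P,P_r)/\eta\rfloor)_{g,r}$. The number of colors is bounded independently of $b$. Apply Ramsey's theorem once for each size $1,\dots,n$. For $b$ large, we obtain positions $i_1<\dots<i_n$ such that the color of a subset of these positions depends only on its size. Define
$$\psi(g,p,r)=f\bigl(g,\{i_1,\dots,i_p\},i_r\bigr)+3\eta.$$
Then $\sum_{r\le p}\psi(g,p,r)\le K+1$.

**Step 4: embedding the market.** Write $A=\{\alpha_1<\dots<\alpha_{2b}\}$, and identify donor class $j$ of the market with $\alpha_{2i_j}$. For $C\subset[n]$, define a $b$-set $S(C)$ position by position. At a position $i=i_j$ with $j\in C$, it contains $\alpha_{2i}$. At every other position $i$, it contains $\alpha_{2i-1}$. Identify the recipient type $(g,C)$ with the class $(g,S(C))$.

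Take a clean state of the market, and extend it by zeros to $y\in\{0,1\}^A$. Suppose that $C$ has $p$ nonempty classes, the $r$-th of which is $j$. Steps 2, 1 and 3 each cost at most $\eta$, so
$$
\mathbb E\bigl[F_{g,S(C),i_j}(Y)\mid Y_A=y\bigr]\le\psi(g,p,r).\tag{B.2}
$$

### B.2 The regime

Let $\beta$ be large, and set the rates as follows.

- The embedded donor classes keep their rates from the market, and the embedded recipient classes keep their arrival rates.
- All other recipient classes, and the other donor classes in $A$, have arrival rate zero.
- Donor classes outside $A$ have arrival rate $\beta$. We call them *noise classes*.
- Every class other than the embedded donor classes has departure rate $\beta$.

There are no relocations. We restrict attention to states reachable from the empty system. Noise classes are never matched, because no compatible recipient ever arrives. Every policy of the market can be implemented with the same gain, so the best gain is at least $J^\star$.

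We claim that, for each $\varepsilon'>0$ and all large $\beta$, every mixture of every library has gain at most $J_{K+1}+\varepsilon'$ in the regime built for that library.

Suppose not, and take counterexamples with $\beta\to\infty$. There are finitely many embeddings, so we may assume that the embedding is constant. By compactness, we may also assume that the experts, the mixtures, the tables $\psi$ and the stationary laws converge.

Write a state as $(x,z)$, where $x$ lists the embedded donor queues and $z$ lists the noise queues and the waiting recipients. The continuous-time generator is $\beta\mathcal L_0+\mathcal L_1$, where $\mathcal L_1$ has uniformly bounded rates. The generator $\mathcal L_0$ acts only on $z$ and does not depend on the policy. It has a unique stationary law $\bar\zeta$, under which the noise queues are independent with law $\zeta$ and no recipient waits.

Divide the stationarity equations by $\beta$ and pass to the limit. The limiting law is invariant for $\mathcal L_0$, so it has the form $\omega\otimes\bar\zeta$.

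Next apply the stationarity equations to functions of $x$ alone, which $\mathcal L_0$ annihilates. In the limit, $\omega$ is stationary for the market under the policy obtained by averaging the limiting mixture over $z\sim\bar\zeta$. The gains converge to the gain of this policy. By (B.2), the policy is $(K+1)$-ordinal. This contradiction proves the claim.

### B.3 Discounting

Fix such a $\beta$. Only finitely many regimes occur. In each, a run of departures empties the system within a bounded number of steps, with probability bounded below uniformly over policies. A fixed state therefore has uniformly bounded mean hitting time, and the solutions of the Poisson equation have uniformly bounded span. It follows that $\Lambda(1-\gamma)V_\pi$ converges to the gain of $\pi$ as $\gamma\to1$, uniformly over stationary policies $\pi$. Taking $\varepsilon'$ small and then $\gamma_0$ close to one proves the lemma. ∎

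## Appendix C. Proof of Lemma 2

### C.1 The market

**Parameters.** Let $M=m^2$, and let $\delta$ be small, with $1/\delta\ge4$ an integer. Throughout, $O(\delta)$ hides a constant depending only on $m$. For $d=M,M-1,\dots,1$, define
$$
U_d=\delta^{-1}\sum_{t>d}b_tG_t^{2m},\qquad b_d=\delta^{-1}(1+\kappa U_d^2),\qquad G_d=\delta^{-1}b_d.
$$
Put $B_d=b_1\cdots b_d$. Then, again for $d=M,\dots,1$, define
$$
Z_d=\delta^{-1}+\delta^{-2}\sum_{t>d}B_ta_t,\qquad a_d=Z_dG_d^{2m}.
$$
Finally, for $\ell\in[m]$, set
$$
\theta_{d,\ell}=Z_d^{-1}G_d^{-2(m-\ell)},\qquad R=\delta^{-1}\sum_dB_da_d^2.
$$

**Donors.** Take an ordered tree of depth $M$, in which each node at depth $d-1$ has $b_d$ children. Each node $c$ other than the root carries a *pool* of $R$ donor classes. Classes are ordered by preorder traversal. Thus the pool of $c$ is immediately followed by the pools of all its descendants.

A class at depth $d$ has arrival rate $1/(B_dR)$ and departure rate $1/(B_da_d)$. Each depth therefore receives donors at total rate one. Let $X_c$ be the number of nonempty classes in pool $c$.

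Under any policy, a stationary queue at depth $d$ is stochastically dominated by a Poisson variable of mean $a_d/R$. Hence
$$
\mathbb E[X_c]\le a_d,\qquad \mathbb P(\text{the state is not clean})\le\sum_dB_dR\,(a_d/R)^2=\delta.\tag{C.1}
$$

**Recipients.** There are $m$ groups. Group $\ell$ arrives at rate $m$ and has reward $w_\ell$. Each of its recipients draws a uniform root-to-leaf path $v_0,\dots,v_M$. For every $d\le m\ell$, each class in the pool of each child of $v_{d-1}$ belongs to $C$ independently with probability $\theta_{d,\ell}$. No other class belongs to $C$.

This defines the arrival rate of every type $(g,C)$. Recipients, being Poisson, see the stationary law. We say that a recipient *sees* the waiting donors in $C$.

### C.2 A good policy

A policy can sample the group and the path from their conditional law given the type, so we may let it use them. A recipient of group $\ell$ picks a uniform depth $d\in\{m(\ell-1)+1,\dots,m\ell\}$. With probability $1-2\delta$, it tries to take a compatible donor from pool $v_d$.

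A pool $c$ at depth $d$ then receives attempts at rate $(1-2\delta)/B_d$. The count $X_c$ increases at rate $(1-X_c/R)/B_d$ and decreases at rate at most $(1-2\delta+X_c/a_d)/B_d$. For $i+1\le\delta a_d$, balancing the flows between $i$ and $i+1$ gives
$$(1-\delta)\,\mathbb P(X_c=i)\le(1-\delta)\,\mathbb P(X_c=i+1).$$
The mass function is thus nondecreasing up to $\delta a_d$, and $\mathbb P(X_c<\delta^2a_d)\le\delta$.

If $X_c\ge\delta^2a_d$, then $\theta_{d,\ell}X_c\ge\delta^2G_d^2\ge1/\delta$. An attempt then fails with probability at most $e^{-1/\delta}\le\delta$. Therefore
$$
J^\star\ge(1-4\delta)\,m\sum_\ell w_\ell.\tag{C.2}
$$

### C.3 Constraints on an ordinal policy

Fix a $\kappa$-ordinal policy. Probabilities refer to its stationary law and an independent uniform path $(v_d)$. Rates are stationary rates.

**Grades.** For $d\in[M]$ and $\ell\in[m-1]$, put $T_{d,\ell}=Z_dG_d^{2(m-\ell)-1}$. The interval $[T_{d,\ell},2T_{d,\ell})$ contains at least $Z_d$ integers. Choose one of them, $\tau_{d,\ell}$, with
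$$
\mathbb P(X_{v_d}=\tau_{d,\ell})\le1/Z_d.\tag{C.3}
$$
These thresholds decrease with $\ell$. The *grade* $h(c)$ of a pool at depth $d$ is the smallest $\ell\in[m-1]$ such that $X_c>\tau_{d,\ell}$, or $m$ if there is none. By construction,
$$
\ell<h(c)\ \Rightarrow\ \theta_{d,\ell}X_c\le2/G_d,
\qquad
\ell>h(c)\ \Rightarrow\ \theta_{d,\ell}X_c\ge G_d.\tag{C.4}
$$

By (C.3), the pools at depth $d$ cross a given threshold upward at total rate at most $1/Z_d$. Downward crossings have the same rate. Hence grades at depth $d$ change at total rate at most $2m/Z_d$.

Let $H(v)$ be the smallest grade on the path from the root to $v$, including $v$, with $H(\text{root})=m$. The *history* of $v$ is the sequence of values of $H$ along this path. There are at most $m^M$ histories at each depth. Write $H_d=H(v_d)$.

**Four kinds of matches.** By (C.1), matches in states that are not clean have rate $O(\delta)$. Consider a match in a clean state, by a recipient of group $\ell$, with a donor from a pool $c$ whose parent is $v$. At least one of the following holds:

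- (a) $\ell<h(c)$;
- (b) $\ell>H(v)$;
- (c) $h(c)\le\ell<H(v)$;
- (d) $\ell=H(v)$.

**Matches of kind (a) are rare.** By (C.4), a recipient sees a donor in such a pool with probability at most $\sum_d2b_d/G_d=2M\delta$. These matches have rate $O(\delta)$.

**Matches of kind (b) are rare.** Such a match requires a depth $t$, with $1\le t<m\ell$, such that $h(v_t)<\ell$ and the donor is deeper than $t$. Fix $\ell$ and $t$, and restrict to clean states. We first discard two events.

By (C.4), the probability that $h(v_t)<\ell$ and that no donor is seen in pool $v_t$ is at most $e^{-G_t}\le\delta$. By (C.1), the expected number of donors seen deeper than $t$ is at most $\sum_{d>t}b_da_d\theta_{d,m}=\delta U_t$. This number therefore exceeds $U_t$ with probability at most $\delta$.

Now condition on the state, on $v_0,\dots,v_{t-1}$ and on the part of $C$ at depths at most $t$. The node $v_t$ is still uniform among the $b_t$ children of $v_{t-1}$. Let $p$ be the number of donors seen at depths at most $t$.

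For each child $c'$ in whose pool a donor is seen, let $r(c')$ count those of the $p$ donors that lie in or before pool $c'$. The integers $r(c')$ are distinct. If $v_t=c'$ and $u$ deeper donors are seen, these donors have ranks $r(c')+1,\dots,r(c')+u$ among all $p+u$.

Outside the two discarded events, the conditional probability that $h(v_t)<\ell$ and a deeper donor is taken is thus at most
$$
\frac1{b_t}\sum_{u=1}^{U_t}\sum_{i=1}^u\sum_{c'}\psi\bigl(w_\ell,\,p+u,\,r(c')+i\bigr)\le\frac{\kappa U_t^2}{b_t}\le\delta,
$$
with $\psi=0$ outside its range. Summing over $\ell$ and $t$, these matches have rate $O(\delta)$.

**A supply bound.** Fix a depth $d$, a history $\mathbf h$ at depth $d-1$ and an integer $\tau\ge0$. Consider the matches, in clean states, from depth-$d$ pools $c$ with $X_c>\tau$ whose parent has history $\mathbf h$. We claim that their total rate is at most
$$
\mathbb P\bigl((H_0,\dots,H_{d-1})=\mathbf h,\ X_{v_d}\ge\tau\bigr)+O(\delta).\tag{C.5}
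$$

Fix $c$, and let $E$ be the event that its parent has history $\mathbf h$. This event depends only on other pools, and each transition changes a single queue. Put $\bar a=a_d/\delta$ and
$$\Phi=\mathbf 1_E\,\bigl(\min(X_c,\bar a)-\tau\bigr)_+.$$
Arrivals to $c$ increase $\Phi$ at rate at most $\mathbb P(E,X_c\ge\tau)/B_d$. Grade changes at smaller depths increase it at rate at most $\bar a\sum_{t<d}2m/Z_t$. By the choice of $Z_t$, this is at most $2mM\delta/B_d$. Nothing else increases $\Phi$.

Each match under consideration with $X_c\le\bar a$ lowers $\Phi$ by one, and the rates of increase and decrease of $\Phi$ are equal. The matches with $X_c>\bar a$ have rate at most that of the upward steps from $\{X_c\ge\bar a\}$. By (C.1), the latter rate is at most $\delta/B_d$. Summing over the $B_d$ pools proves (C.5).

**Matches of kind (c) are few.** If $\mathbf h$ ends in $k\ge2$, then $h(c)<k$ is equivalent to $X_c>\tau_{d,k-1}$. Apply (C.5) with this threshold, use (C.3), and sum over histories. Matches of kind (c) at depth $d$ have rate at most $\mathbb P(H_d<H_{d-1})+O(\delta)$. The sequence $(H_d)$ decreases at most $m-1$ times, so their total rate is at most $m-1+O(\delta)$.

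**Matches of kind (d).** Let $\mathbf h$ be a history at depth $d\in\{0,\dots,M-1\}$, and let $P(\mathbf h)=\mathbb P((H_0,\dots,H_d)=\mathbf h)$. Let $y(\mathbf h)$ be the rate of matches of kind (d) from the children of nodes with history $\mathbf h$. By (C.5) with $\tau=0$, we have $y(\mathbf h)\le P(\mathbf h)+O(\delta)$.

Let $\mathcal F_d=\sigma(H_0,\dots,H_d)$. On the event $\{(H_0,\dots,H_d)=\mathbf h\}$, define $Y_d=\min\{1,y(\mathbf h)/P(\mathbf h)\}$. Collecting the four kinds, the gain of the policy is at most
$$
\mathbb E\Bigl[\sum_{d=0}^{M-1}w_{H_d}Y_d\Bigr]+w_1\bigl(m-1+O(\delta)\bigr).\tag{C.6}
$$

The adapted variables $Y_d\in[0,1]$ obey two constraints. First, group $\ell$ has no partner deeper than $m\ell$, so
$$
Y_d=0\quad\text{whenever }d\ge mH_d.\tag{C.7}
$$
Second, let $\mathbf h$ be a history at depth $d$ that ends in $\ell$. Recipients of group $\ell$ whose path has this history arrive at rate $mP(\mathbf h)$, and each is matched at most once. They account for all the matches counted by $y(\mathbf h')$, over the histories $\mathbf h'$ that extend or equal $\mathbf h$ and end in $\ell$. Hence
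$$
\mathbb E\Bigl[\sum_{t\ge d}Y_t\mathbf 1\{H_t=H_d\}\Bigm|\mathcal F_d\Bigr]\le m.\tag{C.8}
$$

### C.4 Bounding the gain

For $\ell\in\{0,\dots,m\}$, let $\sigma_\ell$ be the first $d\le M-1$ with $H_d\le\ell$, or $M$ if there is none. These stopping times satisfy $0=\sigma_m\le\dots\le\sigma_0=M$. For $\ell\in[m]$, set
$$
N_\ell=\sum_{d<M}Y_d\mathbf 1\{H_d=\ell\},\qquad \bar N_\ell=\mathbb E[N_\ell\mid\mathcal F_{\sigma_\ell}].
$$
The expectation in (C.6) equals $\mathbb E[\sum_\ell w_\ell\bar N_\ell]$. By (C.8), we have $0\le\bar N_\ell\le m$ and
$$
\mathbb E[N_\ell^2]\le2\,\mathbb E\Bigl[\sum_dY_d\mathbf 1\{H_d=\ell\}\sum_{t\ge d}Y_t\mathbf 1\{H_t=\ell\}\Bigr]\le2m\,\mathbb E[N_\ell]\le2m^2.
$$

The variable $N_\ell$ is $\mathcal F_{\sigma_{\ell-1}}$-measurable. Thus the $\bar N_\ell-N_\ell$, taken in the order $\ell=m,\dots,1$, are martingale differences. Doob's $L^2$ inequality gives
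$$
\mathbb E[\Xi]\le2\sqrt{2m^3}\le3m^{3/2},
\qquad\text{where }\ \Xi=\max_j\Bigl|\sum_{\ell>j}(\bar N_\ell-N_\ell)\Bigr|.
$$

Fix an outcome in which some $\bar N_\ell$ is positive, and let $j$ be the smallest such index. On the event $\{\sigma_j\ge mj\}\in\mathcal F_{\sigma_j}$, constraint (C.7) forces $N_j=0$ and hence $\bar N_j=0$. So $\sigma_j<mj$, and
$$
\sum_{\ell>j}\bar N_\ell\le\sum_{d<\sigma_j}Y_d+\Xi\le mj+\Xi.
$$
Each $\bar N_\ell$ is at most $m$, and the rewards are nonincreasing. A total mass $mj$ is therefore worth most when it fills the $j$ groups that follow group $j$. This gives
$$
\sum_\ell w_\ell\bar N_\ell\le mw_1+m\sum_{\ell=j+1}^{\min(2j,m)}w_\ell+w_1\Xi.
$$

Bound the middle term by its maximum over $j$, take expectations and substitute in (C.6). Choose $\delta$ so small that the $O(\delta)$ term in (C.6) is at most one and $4\delta m\le1$. The error terms then total at most $w_1(2m+3m^{3/2})\le5m^{3/2}w_1$. Together with (C.2), this proves the lemma. ∎

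## Appendix D. Proof of Proposition 1

Let $w_-=\min\mathcal W$ and $w_+=\max\mathcal W$. Take one donor class and two recipient classes, called low and high, with rewards $w_-$ and $w_+$. Donors arrive at a small rate $\varepsilon$ and depart at rate one. Recipients depart at rate $\beta$.

We compute gains in the limit $\beta\to\infty$, in which no recipient waits. As in Appendices B.2 and B.3, the bounds transfer to discounted values, uniformly over experts, for $\beta$ large and $\gamma$ close to one.

Let $x$ be the length of the donor queue. Under any policy, $\mathbb P(x\ge1)\le\varepsilon$. By flow balance, matches made when $x\ge2$ have rate at most $\varepsilon^2$. On the other hand, always serving one recipient class of arrival rate $r$ yields matches at rate at least $r\varepsilon/(1+r+\varepsilon)$.

Let $\theta$ be the probability that the expert matches a low recipient when $x=1$ and no recipient is waiting.

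**Case $\theta\le\varepsilon$.** Let only low recipients arrive, at rate one. The expert gains at most $2\varepsilon^2w_-$, while the optimum gains at least $\varepsilon w_-/3$. The ratio is at most $6\varepsilon$.

**Case $\theta>\varepsilon$.** Let low recipients arrive at rate $\varepsilon^{-3}$ and high recipients at rate $\varepsilon^{-1}$. The matching rate cannot exceed $\varepsilon$, so $\theta\varepsilon^{-3}\,\mathbb P(x=1)\le\varepsilon$ and $\mathbb P(x=1)\le\varepsilon^3$. The expert thus gains at most $\varepsilon w_-+2\varepsilon^2w_+$. Serving only high recipients gains at least $\varepsilon w_+/(1+\varepsilon+\varepsilon^2)$.

Letting $\varepsilon\to0$ gives $\rho_1(\mathcal W)\le w_-/w_+$. ∎
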